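\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\ff}{\mathfrak f}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dd}{\,\mathrm d}

\title{The Optimal Order of Local Projected Controllability\\ with Finitely Many Features of the Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a nonlocal continuity equation on $\R^n$ has to know about the transported measure in order to steer $N$ observed quantities quickly. The equation is driftless and has a fixed number $m\ge2$ of bounded controls. Its velocity fields depend on the measure through $K\ge1$ numbers, called features. Let $\kappa_K$ be the least $k$ such that, for a suitable choice of smooth fields and features, the observations reachable in a small time $T$ cover a ball of radius proportional to $T^k$. We find the asymptotics of $\kappa_K$ as $N\to\infty$, uniformly in $K$, for every atomless initial measure and every smooth observation whose differential is onto and has an integrable density. For fixed $K$, the answer is an explicit multiple of $(\log N)^{1+1/(n+K)}$, whereas unrestricted dependence on the measure gives $\log_mN$. The transition takes place at about $\log\log N$ features: with $(\log\log N)^\gamma$ of them, the exponent exceeds the unrestricted one by the factor $\gamma/(\gamma-1)+o(1)$ if $\gamma>1$, and by an unbounded factor if $\gamma\le1$.
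\end{abstract}

\noindent\textbf{Keywords:} nonlocal continuity equation, projected controllability, small-time reachable sets, Lie brackets, partitions

\noindent\textbf{MSC Classification:} 93B05, 93B27, 35F25, 17B66, 11P82

\section{Introduction}

A nonlocal continuity equation moves each member of a population with a velocity that may depend on the whole population. Goncharova, Pogodaev and Staritsyn~\cite{GPS} say that such an equation has the property of \emph{local projected controllability} (LPC) if the reachable values of an $\R^N$-valued observation surround its initial value. They derive LPC from a rank condition on Lie brackets, and they show by examples that dependence on the measure can be indispensable under a symmetry constraint.

Without such a constraint, two ordinary vector fields can already steer arbitrarily many points at once~\cite{AS}. It is therefore natural to look for the benefit of nonlocality in the speed of control. A bracket of length $k$ produces a displacement of order $T^k$ in time $T$, and a larger number of observations calls for longer brackets. In the symmetric examples of~\cite{GPS}, the fields read very little of the measure: its mean, or one Fourier coefficient. This suggests the following question: \emph{if the fields see the measure only through $K$ numbers, what is the best exponent $k$ with which $N$ observations can be controlled, and how large must $K$ be for this exponent to be comparable with the one allowed by full knowledge of the measure?}

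We answer this question asymptotically in $N$, for all $K\ge1$ at once.

\subsection{Background and related results}

\paragraph{Projected controllability.}
Local controllability of observables goes back to Hermes~\cite{Hermes}. We take from~\cite{GPS} the lift of the transport equation to a Banach space, the rank condition, and the class of fields depending on finitely many functionals. That paper proposes counting simultaneously controllable observables and leaves a quantitative theory of LPC open. Commutator expansions for nonlocal fields are developed in~\cite{BHPT}, and rank conditions for self-attention acting on finitely many tokens are studied in~\cite{MB}. We are not aware of earlier results relating the order of controllability to the number of features.

\paragraph{Growth of Lie algebras of vector fields.}
Vector fields in a fixed dimension satisfy polynomial identities, so their brackets are far less numerous than those of a free Lie algebra. Kirillov and Kontsevich~\cite{KK} proved that two generic fields on the line generate an algebra of intermediate growth; see also Molev~\cite{M84,M86}. The idea of comparing numbers of brackets with numbers of partitions belongs to this line of work. In our problem, the features need not obey any closed finite-dimensional system, and their number may grow with the length of the brackets.

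\paragraph{Growing dimension.}
The closest result in this direction is due to Gl\"uckstad, Mu\c ca Cirone and Teichmann~\cite{GMT}. They construct fields in dimension $k-1$ whose flow determines all iterated integrals of the control up to length $k$. In our terms, this is a dimension of order $\log N$. We show that a fixed power of $\log\log N$ is enough if one accepts a constant factor in $k$, and we determine that factor.

\paragraph{Tools.}
We use Chen--Fliess series~\cite{Chen,Fliess} and a formal version of privileged coordinates~\cite{Bel}. The observation that commutators with vector fields can express multiplication by functions is due to Razmyslov~\cite{Raz}. Our identity~\eqref{eq:Omega} is of the finite-difference type used by Billig and Futorny~\cite{BF}; related operators appear in~\cite{FKK}.

\subsection{Main results}

Theorem~\ref{thm:main} gives a single asymptotic formula for the optimal exponent. It holds for every atomless initial measure and every regular observation (Definition~\ref{def:regular}), and it depends on neither. For bounded $K$, each feature affects the power of $\log N$ as one more spatial dimension would. For growing $K$, there is a transition at $(\log\log N)^{1+o(1)}$ features (Corollary~\ref{cor:main}). The same formula describes the least length of brackets with which the rank condition of~\cite{GPS} can be met.

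The lower bound allows arbitrary smooth features and measurable controls. The upper bound uses only features that are linear in the measure, and piecewise-constant controls. The fields are chosen for the given measure and observation, and we do not estimate the constant in front of $T^k$.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} defines the order of LPC. Section~\ref{sec:main} states the theorem and the estimates behind it. Section~\ref{sec:ex} gives examples, including attention layers. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

The integers $n\ge1$ and $m\ge2$ are fixed throughout, and $\log$ is the natural logarithm.

\subsection{Systems with finitely many features}

Let $\vartheta$ be a Borel probability measure on $\R^n$. As in~\cite{GPS}, put $\mathscr Q=C_b(\R^n;\R^n)$ and $\vartheta^X=(\mathrm{id}+X)_\sharp\vartheta$ for $X\in\mathscr Q$. A functional $f(\mu)$ or a nonlocal vector field (NVF) $V(q,\mu)$ is \emph{smooth at $\vartheta$} if its lift,
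\[
\widehat f(X)=f(\vartheta^X)\qquad\text{or}\qquad
\widehat V(X)=\bigl[q\mapsto V(q+X(q),\vartheta^X)\bigr]\in\mathscr Q,
\]
is of class $C^\infty$ near $0\in\mathscr Q$. A \emph{system} is a tuple $V_1,\dots,V_m$ of such NVFs. For small $T$ and $u\in L^\infty([0,T];[-1,1]^m)$, the equation
\[
\partial_t\mu_t+\operatorname{div}\Bigl(\sum_{j=1}^m u_j(t)V_j(\cdot,\mu_t)\,\mu_t\Bigr)=0,\qquad\mu_0=\vartheta,
\]
has the characteristic solution $\mu^u_t=\vartheta^{X_t}$, where $\dot X_t=\sum_ju_j(t)\widehat V_j(X_t)$ and $X_0=0$ \cite[Proposition~1]{GPS}.

\begin{definition}
A system \emph{has $K$ features} if
\[
V_j(q,\mu)=W_j\bigl(f(\mu),q\bigr),\qquad j=1,\dots,m,
\]
where $f$ is an $\R^K$-valued functional smooth at $\vartheta$, and the maps $W_j\colon\R^{K+n}\to\R^n$ are smooth and bounded together with all derivatives. The case $K=0$ is that of local fields. We always write $d=n+K$.
\end{definition}

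\subsection{The order of LPC}

\begin{definition}\label{def:regular}
An $\R^N$-valued observation $g$ is \emph{regular} if it is smooth at $\vartheta$, the operator $D\widehat g(0)\colon\mathscr Q\to\R^N$ is onto, and $D\widehat g(0)[X]=\int GX\dd\vartheta$ for some $G\in L^1(\vartheta;\R^{N\times n})$.
\end{definition}

For example, let $\psi_1,\dots,\psi_N$ be smooth and bounded with all derivatives. Then $g(\mu)=(\int\psi_i\dd\mu)_i$ is regular exactly when the $\nabla\psi_i$ are linearly independent on the support of $\vartheta$.

\begin{definition}
A system is \emph{LPC of order $k\in\mathbb N$} if there is $c>0$ such that, for all small $T>0$, the set $\{g(\mu^u_T)\}_u$ contains the ball of radius $cT^k$ centered at $g(\vartheta)$. Let $\kappa_K=\kappa_K(\vartheta,g)$ be the least $k$ for which some system with $K$ features is LPC of order $k$. Let $\kappa_\infty$ be the same minimum over all systems.
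\end{definition}

\subsection{The free Lie algebra}

Let $\ff$ be the free real Lie algebra on $m$ generators. Let $B_1,B_2,\dots$ be a Hall basis, starting with the generators and ordered by the lengths $w_1\le w_2\le\cdots$. For $m=2$, these lengths are $1,1,2,3,3,4,4,4,\dots$. Witt's formula~\cite{Reu} gives
\begin{equation}\label{eq:Witt}
\prod_{i\ge1}(1-x^{w_i})=1-mx\quad(0\le x<1/m),\qquad w_i\sim\log_mi\quad(i\to\infty).
\end{equation}
We write $\ff_k$ for the span of the $B_i$ with $w_i\le k$, and $P(v)$ for the result of substituting vector fields $v_1,\dots,v_m$ into $P\in\ff$. The \emph{rank condition holds at depth $k$} if the linear map
\[
\ff_k\to\R^N,\qquad P\mapsto(Pg)(\vartheta)=D\widehat g(0)\bigl[P(\widehat V)(0)\bigr],
\]
is onto.

\section{Main results}\label{sec:main}

\subsection{The asymptotic formula}

For $N\ge3$, let $\tau=\tau(d,N)$ be the unique positive root of
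\begin{equation}\label{eq:tau}
\prod_{i=1}^d\bigl(1-e^{-\tau w_i}\bigr)=\frac1{\log N}.
\end{equation}

\begin{theorem}[The optimal order of LPC]\label{thm:main}
Let $\vartheta$ be atomless, and let $g$ be a regular observation with values in $\R^N$.
\begin{enumerate}
\item[(a)] One has $\kappa_\infty=w_N$, and $\kappa_K=w_N$ for $K\ge N$.
\item[(b)] As $N\to\infty$, uniformly in $K\ge1$, $\vartheta$ and $g$,
\begin{equation}\label{eq:main}
\kappa_K=(1+o(1))\,\frac d{d+1}\,\bigl((d+1)\,mn\,\zeta(d+1)\bigr)^{-1/d}\;\frac{\log N}{\tau(d,N)},
\end{equation}
where $\zeta$ is the Riemann zeta function. The same formula holds for the least depth at which a system with $K$ features can satisfy the rank condition.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Under the same assumptions, the following holds as $N\to\infty$.
\begin{enumerate}
\item[(a)] For fixed $K\ge1$,
\[
\kappa_K\sim d\left(\frac{w_1\cdots w_d}{mn\,\zeta(d+1)}\right)^{1/d}\left(\frac{\log N}{d+1}\right)^{1+1/d}.
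\]
For local fields, $\kappa_0\ge c\,(\log N)^{1+1/n}$ with $c=c(m,n)>0$.
\item[(b)] If $K\ge1$ and $\log K/\log\log\log N\to\gamma\in[0,\infty]$, then
\[
\frac{\kappa_K}{\kappa_\infty}\longrightarrow
\begin{cases}\infty,&\gamma\le1,\\ \gamma/(\gamma-1),&1<\gamma<\infty,\\ 1,&\gamma=\infty.\end{cases}
\]
\end{enumerate}
\end{corollary}

\subsection{An obstruction}

For a word $\sigma=j_1\cdots j_l$ in the letters $1,\dots,m$, let $\widehat V_\sigma=\widehat V_{j_1}\cdots\widehat V_{j_l}$, where the fields act as derivations. Put $\Theta_\sigma=(\widehat V_\sigma\mathrm{Id}_{\mathscr Q})(0)\in\mathscr Q$, and let $\mathscr E_k$ be the span of the $\Theta_\sigma$ with $1\le|\sigma|\le k$.

\begin{lemma}\label{lem:order}
Let $g$ be smooth at $\vartheta$. The rank condition at depth $k$ implies LPC of order $k$. In turn, LPC of order $k$ implies $k\ge w_N$ and $\dim\mathscr E_k\ge N$.
\end{lemma}

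We compare dimensions with numbers of monomials in commuting variables
\[
y_{j,i,\alpha},\qquad1\le j\le m,\quad1\le i\le n,\quad\alpha\in\mathbb Z_{\ge0}^d.
\]
Write $w\cdot\alpha=\sum_{l\le d}w_l\alpha_l$. The weight of a monomial is the sum of the weights of its factors.

\begin{proposition}\label{prop:upper}
Let $\overline p(k)$ count the monomials of weight at most $k$ in the variables with $|\alpha|>2w_d$, where $y_{j,i,\alpha}$ has weight $w\cdot\alpha-w_d$. Every system with $K\ge0$ features satisfies
\[
\dim\mathscr E_k\le n\,(k+1)^J\,\overline p(k),\qquad J=mn\binom{d+2w_d}{d}.
\]
\end{proposition}

\subsection{A matching construction}

We let one part of the population generate the features and let other parts read them. A \emph{source} is a tuple $b=(b_1,\dots,b_m)$ of polynomial vector fields in the variables $(z,\omega)\in\R^K\times\R$. Given polynomial maps $W_j\colon\R^d\to\R^n$, the fields
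\begin{equation}\label{eq:model}
v_j=b_j+\sum_{i=1}^nW_{j,i}(z,q)\,\partial_{q_i}
\end{equation}
describe a point $q$ which sees $z$ but not $\omega$. Let $x_*$ be the point $z=0$, $\omega=1$, $q=0$, and let $\lambda_W(P)$ be the $q_1$-component of $P(v)(x_*)$. Denote by $r_b(k)$ the dimension of the span of all the functionals $\lambda_W$ on $\ff_k$.

\begin{proposition}\label{prop:lower}
There is an integer $C=C(n)>0$ with the following property. Let $\underline p(k)$ count the monomials of weight at most $k$ in all the variables, where $y_{j,i,\alpha}$ has weight $w\cdot\alpha+Cw_d$. For every $K\ge1$, some source satisfies $r_b(k)\ge\underline p(k)-1$ for all $k$.
\end{proposition}

\begin{proposition}\label{prop:real}
Let $K\ge1$, let $\vartheta$ be atomless, and let $g$ be regular. If $r_b(k)\ge N$ for some source $b$, then some system with $K$ features satisfies the rank condition at depth $k$. One can take $f(\mu)=\int\phi\dd\mu$, with $\phi$ and the $W_j$ smooth and compactly supported.
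\end{proposition}

The weights in Propositions~\ref{prop:upper} and~\ref{prop:lower} differ only by $O(\log d)$. This is why the two bounds still agree when the number of features grows.

\section{Examples}\label{sec:ex}

In both examples, $\vartheta$ is atomless and $g$ is regular.

\subsection{Example 1. One feature on the line}

Take $n=1$ and $m=2$. Local fields need an order of at least $c(\log N)^2$. Access to a single well-chosen integral of the measure lowers the optimal order to
\[
\kappa_1\sim\sqrt{\frac2{27\,\zeta(3)}}\;(\log N)^{3/2}.
\]
Access to the whole measure lowers it to $\kappa_\infty\sim\log_2N$.

\subsection{Example 2. Attention and pooling}

Interaction kernels of finite rank, such as unnormalized linear attention after a cutoff, give fields
\[
V_j(q,\mu)=\sum_{a=1}^Rf_{j,a}(\mu)\,v_a(q).
\]
Their trajectories are also trajectories of the local fields $v_1,\dots,v_R$, with the bounded controls $\sum_ju_jf_{j,a}(\mu_t)$. Corollary~\ref{cor:main}(a), applied with $\max(R,2)$ controls, shows that their order is at least $c(R,n)(\log N)^{1+1/n}$. Thus, for fixed $K$, the improved power $1+1/(n+K)$ requires a nonlinear dependence on the features.

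A pooling layer $W_j(\int\phi\dd\mu,q)$ allows such a dependence. Softmax attention, cut off as in~\cite[Example~1]{GPS}, is smooth, so its order is at least $w_N$. By Corollary~\ref{cor:main}(b), the best pooling system with $\lceil(\log\log N)^2\rceil$ features has order $(2+o(1))w_N$. No attention system with the same number of controls can therefore improve on this exponent by more than a factor $2+o(1)$.

\section{Conclusion}

Dependence on the measure improves the order of LPC even when no symmetry is imposed. No fixed number of features comes within a constant factor of the unrestricted optimum, but a very slowly growing number does.

These statements concern exponents only. Our construction uses strongly rescaled fields, and it would be useful to know what survives under a prescribed bound on their derivatives. We also do not know the optimal order within classes of equivariant fields.

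\appendix
\section{Proofs}

\subsection{A nilpotent model}\label{app:model}

The span of the $B_i$ with $i>d$ is a graded ideal of $\ff$. On the simply connected nilpotent group of the quotient, use the coordinates $\exp(x_dB_d)\cdots\exp(x_1B_1)$. The left-invariant fields $\Gamma_1,\dots,\Gamma_m$ of the generators satisfy
\begin{equation}\label{eq:Gamma}
\Gamma_1=\partial_{x_1},\qquad B_l(\Gamma)(0)=\partial_{x_l}\quad(l\le d).
\end{equation}
The $x_l$-component of $\Gamma_j$ is a polynomial of weighted degree $w_l-1$, where $x_i$ has weight $w_i$. Write $x=(z,q)\in\R^K\times\R^n$. The $z$-components of $\Gamma_j$ then depend only on $z$. Every length occurs in the Hall basis, so $w_d\le w_{K+1}+n-1$. Hence all components have degree less than $n$ in $q$.

\subsection{Proof of Lemma~\ref{lem:order}}

Suppose that the rank condition holds at depth $k$. Choose brackets of lengths $k_1,\dots,k_N\le k$ whose projected directions form a basis. The proof of~\cite[Theorem~1]{GPS}, applied to the lifted system, gives a local $C^1$ diffeomorphism $\mathcal F$ of $\R^N$ with $\mathcal F(0)=g(\vartheta)$. The value $\mathcal F(s)$ is reached by a piecewise-constant control in time $O(\sum_i|s_i|^{1/k_i})=O(|s|^{1/k})$. Extending the controls by zero gives LPC of order $k$.

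For the second assertion, we iterate the integral equation for $X_t$ and obtain
\[
X_T=\sum_{1\le|\sigma|\le k}S_\sigma\Theta_\sigma+O(T^{k+1}),\qquad
S_{j_1\cdots j_l}=\int_{0<t_1<\dots<t_l<T}u_{j_1}(t_1)\cdots u_{j_l}(t_l)\dd t,
\]
uniformly in $u$. Thus $g(\mu_T^u)=\widehat g_k(\sum S_\sigma\Theta_\sigma)+O(T^{k+1})$, where $\widehat g_k$ is the Taylor polynomial of degree $k$.

If $\dim\mathscr E_k<N$, the main term lies in the image of a fixed polynomial map of fewer than $N$ variables. The same is true if $k<w_N$: by Chen's theorem~\cite{Chen}, the logarithm of the series of iterated integrals is a Lie series, so the $S_\sigma$ are polynomials in $\dim\ff_k<N$ quantities. In either case, a nonzero polynomial $H$, independent of $T$ and $u$, vanishes on the main term.

Let $H_0$ be the lowest nonzero homogeneous part of $H(g(\vartheta)+\cdot)$. Under LPC of order $k$, every $e$ with $|e|<1$ admits points $e_T=e+O(T)$ with $H(g(\vartheta)+cT^ke_T)=0$. Dividing by $(cT^k)^{\deg H_0}$ and letting $T\to0$ gives $H_0(e)=0$. Thus $H_0=0$, a contradiction.\qed

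\subsection{Proof of Proposition~\ref{prop:upper}}

\emph{Step 1: a formal equation.}
Let $\mathcal S$ be the commutative algebra of formal series $\sum c_\sigma\sigma$ with the shuffle product. The \emph{order} of a series is the length of its shortest word. Let $I_j$ be the operator which appends the letter $j$.

To a smooth function $F$ near $0\in\mathscr Q$ associate the series $[F]=\sum_\sigma(\widehat V_\sigma F)(0)\,\sigma$. By the Leibniz rule, this is a homomorphism of algebras~\cite{Fliess}, and $[F]=F(0)+\sum_jI_j[\widehat V_jF]$. Put $\mathbf z=[\widehat f-\widehat f(0)]\in\mathcal S^K$. For $q_0\in\R^n$, the series of the function $X\mapsto X(q_0)$ is $\mathbf q=\sum_\sigma\Theta_\sigma(q_0)\,\sigma$. It solves
\begin{equation}\label{eq:formal}
\mathbf q=\sum_{j=1}^mI_j\,A_j(\mathbf z,\mathbf q),
\end{equation}
where $A_j$ is the Taylor series of $W_j$ at $(f(\vartheta),q_0)$.

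For any $\mathbf z$ without constant term and any formal power series $A_j$, equation~\eqref{eq:formal} has a unique solution, to which Picard iterations converge word by word. Its truncation to words of length at most $k$ is polynomial in the coefficients of $\mathbf z$ and $A$. By induction on the length, it has degree at most $k$ in those of $A$.

Let $e(\mathbf z)$ be the dimension of the span of the components of these truncations, as $A$ varies. Since row rank equals column rank, $\dim\mathscr E_k\le e(\mathbf z)$. The function $e$ depends on finitely many coefficients and is lower semicontinuous. It is therefore enough to bound it on a dense set of series $\mathbf z$, which need not come from a system.

\emph{Step 2: freezing the low jets.}
We use the following dual form of the Poincar\'e--Birkhoff--Witt theorem~\cite[Chapters~5 and~6]{Reu}. The algebra $\mathcal S$ is the algebra of formal power series in homogeneous elements $\pi_1,\pi_2,\dots$ of lengths $w_1,w_2,\dots$. The coefficient of $\pi_l$ in a series is the pairing of that series with $B_l$.

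Write $A=A^0+A^1$, where $A^0$ collects the terms of degree at most $2w_d$. It has $J$ coefficients. Let $\mathbf q^0$ solve~\eqref{eq:formal} with $A^0$ in place of $A$. Let $\Delta(\mathbf z,A^0)$ be the determinant of the coefficients of $\pi_1,\dots,\pi_d$ in the $d$ components of $(\mathbf z,\mathbf q^0)$. This is a polynomial, and by~\eqref{eq:Gamma} it equals $1$ for the data of the nilpotent model.

We may thus assume that $\Delta(\mathbf z,\cdot)\not\equiv0$. Choose a product grid, with $k+1$ values for each coefficient of $A^0$, on which $\Delta\ne0$. By Lagrange interpolation, restricting $A^0$ to this grid does not change the span defining $e(\mathbf z)$. It remains to show that each grid point contributes at most $n\overline p(k)$ dimensions.

\emph{Step 3: weights of the high jets.}
Fix a grid point. Setting $\pi_l=0$ for $l>d$ turns $(\mathbf z,\mathbf q^0)$ into an invertible formal map of $d$ variables. Let $\xi=(\xi_1,\dots,\xi_d)$ be its inverse. Every term of $\xi_l(\mathbf z,\mathbf q^0)-\pi_l$ contains some $\pi_i$ with $i>d$. Hence $\xi_l(\mathbf z,\mathbf q^0)$ has order at least $w_l$. Expand
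\[
A^1_{j,i}=\sum_{|\alpha|>2w_d}y_{j,i,\alpha}\,\xi^\alpha,
\]
and regard the coefficients as indeterminates of weight $w\cdot\alpha-w_d$.

For a series whose coefficients are polynomials in $y$, let $\nu$ be the infimum, over its nonzero terms, of the length of the word minus the weight of the monomial. Then $\nu$ is superadditive on products and is not decreased by $I_j$.

Suppose that a Picard iterate $\mathbf q$ satisfies $\nu(\mathbf q-\mathbf q^0)\ge w_d$. Taylor expansion gives $\nu\bigl(F(\mathbf z,\mathbf q)-F(\mathbf z,\mathbf q^0)\bigr)\ge w_d$ for every real power series $F$, in particular for $A^0_{j,i}$ and $\xi_l$. Consequently,
\[
\nu\bigl(\xi_l(\mathbf z,\mathbf q)\bigr)\ge w_l,\qquad
\nu\bigl(y_{j,i,\alpha}\,\xi^\alpha(\mathbf z,\mathbf q)\bigr)\ge w_d,
\]
and the next iterate satisfies the same inequality as $\mathbf q$. Starting from $\mathbf q^0$, we obtain it for the solution. Thus only monomials of weight at most $k$ occur in the truncated solution. Their coefficients in the $n$ components are at most $n\overline p(k)$ fixed series, which span the contribution of the grid point.\qed

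\subsection{Proof of Proposition~\ref{prop:lower}}

Write $\partial_i=\partial_{q_i}$, and call a field \emph{vertical} if it has only $q$-components. In this proof, constants in $O(w_d)$ depend only on $n$.

\emph{Step 1: the source.}
Choose rationally independent numbers $\varrho_0,\dots,\varrho_n$, and put
\begin{gather*}
E=\varrho_0\,\omega\partial_\omega+\sum_i\varrho_iq_i\partial_i,\qquad
H=\sum_i\bigl(1+(q_1\cdots q_n)^{n+2}\bigr)\partial_i+(1+\omega^3)\partial_\omega+\omega\partial_{z_1},\\
v_1=\Gamma_1+\eps E,\qquad v_2=\Gamma_2+\eps H,\qquad v_j=\Gamma_j\quad(j>2).
\end{gather*}
These fields have the form~\eqref{eq:model}, and we take their $(z,\omega)$-components as the source $b$. By~\eqref{eq:Gamma}, we can fix $\eps>0$ so small that the $(z,q)$-components of the fields $Z_l=B_l(v)$, $l\le d$, form a basis of $\R^d$ at $x_*$.

\emph{Step 2: perturbations.}
For arbitrary polynomial vertical fields $\eta_j=\sum_i\eta_{j,i}(z,q)\partial_i$, define
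\[
U_1=[v_1,\eta_1],\qquad U_j=[v_j,\eta_1]+\eta_j-\delta_{j2}\,\eps\omega\,\partial_{z_1}\eta_1\quad(j\ge2).
\]
Each $U_j$ is vertical and independent of $\omega$. Hence, for every $s\in\R$, the fields $v^s_j=v_j+sU_j$ have the form~\eqref{eq:model} with the same source.

Let $\Psi(\eta)$ be a field that is homogeneous of degree $a$ in $\eta$. We say that it has \emph{cost at most $l$} if some $P\in\ff_l$ satisfies
\[
P(v^s)=s^a\Psi(\eta)+O(s^{a+1})\qquad\text{for all }\eta.
\]
Cost is subadditive under brackets. It does not increase under linear combinations of fields of the same degree.

\emph{Step 3: fields of degree zero.}
We have $\ad v_1=\ad\partial_{z_1}+\eps\ad E$, and the two summands commute. By \S\ref{app:model}, the fields $v_2,\dots,v_m$ are sums of eigenvectors of $\ad E$, with a number of distinct eigenvalues bounded in terms of $n$. Each of these eigenvectors is annihilated by $(\ad\partial_{z_1})^{w_d}$. Therefore a nonzero polynomial $\chi$ of degree $O(w_d)$ satisfies
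\begin{equation}\label{eq:relation}
\chi(\ad v_1)\,v_j=0,\qquad j\ge2.
\end{equation}
By the Chinese remainder theorem, every eigencomponent of $v_2$ has cost $O(w_d)$.

Recall that $\Gamma_2$ has degree less than $n$ in $q$. By rational independence, the eigencomponents of $v_2$ include nonzero multiples of
\[
\partial_\omega,\qquad\omega^3\partial_\omega,\qquad(q_1\cdots q_n)^{n+2}\partial_i,\qquad\theta_i(z)\partial_i,
\]
where $\theta_i$ is a polynomial with $\theta_i(0)\ge\eps$. Taking a bounded number of brackets, we obtain at cost $O(w_d)$ the field $\omega\partial_\omega$ and all the fields
\begin{equation}\label{eq:monomials}
\Bigl(\prod_l\theta_l^{\,n+2-\beta_l}\Bigr)\,q^\beta\partial_i,\qquad0\le\beta_l\le n+2.
\end{equation}

For a vertical field $Y=\sum Y^i\partial_i$ and $a\in\{0,1\}$, we claim that
\begin{equation}\label{eq:Omega}
\sum_{l=0}^2(-1)^l\binom2l\bigl[q_i^{a+2-l}\partial_i,[q_i^l\partial_1,Y]\bigr]=-2(1+\delta_{i1})\,q_i^a\,Y^i\partial_1.
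\end{equation}
Indeed, if $\varphi$ and $\psi$ are functions of $q_i$, then $[\varphi\partial_i,[\psi\partial_1,Y]]$ equals $(\delta_{i1}\varphi'\psi'-\varphi\psi'')Y^i\partial_1$ plus terms linear in $\varphi\psi$, $\varphi'\psi$ and $\varphi\psi'$. The second difference in $l$ annihilates the latter terms and gives~\eqref{eq:Omega}.

Call a polynomial in $z$ a \emph{unit} if it does not vanish at $0$. Brackets of vertical fields are bilinear over functions of $z$. If we use the fields~\eqref{eq:monomials} in~\eqref{eq:Omega}, all three summands acquire the same unit. Thus, up to a unit, the operation $Y\mapsto q_i^aY^i\partial_1$ adds $O(w_d)$ to the cost.

\emph{Step 4: fields of degree one.}
Substitute $v^s$ into the left-hand side of~\eqref{eq:relation}. The term of order zero in $s$ vanishes. Since $[\,\cdot\,,\eta_1]$ is a derivation, the summands $[v_l,\eta_1]$ of the $U_l$ contribute $[\chi(\ad v_1)v_j,\eta_1]=0$ to the term of order one. That term is therefore
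\[
\chi(\ad v_1)\eta_j-\delta_{j2}\,\eps\,\chi(\ad v_1)(\omega\,\partial_{z_1}\eta_1).
\]
The first summand is independent of $\omega$ and the second is linear in $\omega$, so $\ad(\omega\partial_\omega)$ separates them. Moreover, $\ad v_1$ acts diagonally on the components of a vertical field. For every $j=1,\dots,m$, we have obtained at cost $O(w_d)$ a field
\[
\Psi_j=\sum_i(R_{j,i}\,\eta_{j,i})\,\partial_i.
\]
Here $R_{j,i}$ is a scalar differential operator in $(z,q)$ whose order does not depend on $i$. Its principal part at $x_*$ is a nonzero multiple of a power of $\partial_{z_1}$.

The operators $\ad Z_l$ preserve vertical fields. Apply $(\ad Z_1)^{\alpha_1}\cdots(\ad Z_d)^{\alpha_d}$ to $\Psi_j$, and then use~\eqref{eq:Omega} with $a=0$. Up to a unit, we obtain at cost $w\cdot\alpha+O(w_d)$ a field $\psi_{j,i,\alpha}\partial_1$, where
\[
\psi_{j,i,\alpha}=Z_1^{\alpha_1}\cdots Z_d^{\alpha_d}R_{j,i}\,\eta_{j,i}+(\text{terms with fewer derivatives of }\eta_j).
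\]
At $x_*$, the symbols of $Z_1,\dots,Z_d$ in the variables $(z,q)$ are independent linear forms. Comparing principal symbols, we see that the linear functionals $\eta\mapsto\psi_{j,i,\alpha}(x_*)$ are linearly independent. Hence distinct monomials in them are linearly independent functions of $\eta$.

\emph{Step 5: products.}
For any functions $F_1,F_2$,
\[
[F_1\partial_1,q_1F_2\partial_1]-[q_1F_1\partial_1,F_2\partial_1]=2F_1F_2\,\partial_1.
\]
By~\eqref{eq:Omega} with $i=a=1$, we can therefore multiply coefficients, up to a unit, at an additional cost $O(w_d)$.

Choose $C$ to cover this cost and the one in Step~4. For each nonconstant monomial $M$ counted by $\underline p(k)$, we get $P_M\in\ff_k$ such that the $q_1$-component of $P_M(v^s)(x_*)$ is
\[
c_M\,s^{\deg M}M\bigl(\psi(x_*)\bigr)+O(s^{\deg M+1}),\qquad c_M\ne0.
\]
For a nontrivial linear combination of the $P_M$, the coefficient of the lowest power of $s$ is a nonzero function of $\eta$. No such combination is annihilated by all the $\lambda_W$, so $r_b(k)\ge\underline p(k)-1$.\qed

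\subsection{Proof of Proposition~\ref{prop:real}}

\emph{Step 1: a particle system.}
Choose $W^1,\dots,W^N$ such that the functionals $\lambda_l=\lambda_{W^l}$ are independent on $\ff_k$. Consider $N+K+1$ particles $r_l\in\R^n$, all starting at $0$. Denote the first coordinates of the last $K+1$ particles by $s_0,\dots,s_K$; their other coordinates stay at rest. Put $z_a=s_a+s_0$ and $\omega=1+s_0$. Under the $j$th control, let
\[
\dot s_0=b_j^\omega(z,1+s_0),\qquad
\dot s_a=(b_j^{z_a}-b_j^\omega)(z,1+z_a-s_a),\qquad
\dot r_l=W^l_j(z,r_l)\quad(l\le N).
\]
Then $(z,\omega,r_l)$ follows the fields~\eqref{eq:model} with $W=W^l$. The velocity of each particle depends only on $z$ and on its own position. The system thus has the form
\begin{equation}\label{eq:particles}
\dot r_l=\sum_ju_jF^l_j(z,r_l),\qquad z=\sum_l\phi^l(r_l).
\end{equation}
After a cutoff away from the origin, all $F_j^l$ and $\phi^l$ are smooth and compactly supported.

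\emph{Step 2: replacing particles by pieces of $\vartheta$.}
Since $g$ is regular, $\xi G$ is nonzero on a set of positive measure for every nonzero row vector $\xi$. That set is infinite because $\vartheta$ has no atoms. We can therefore choose, one after another, distinct Lebesgue points $p_1,\dots,p_N$ of $G$ with respect to $\vartheta$, and vectors $o_l$, such that the $G(p_l)o_l$ form a basis of $\R^N$. Add $K+1$ further points of the support. Take disjoint open balls $O_l$ centered at all these points, so small that the vectors $\int_{O_l}Go_l\dd\vartheta$, $l\le N$, still form a basis.

Choose diffeomorphisms $h_l\colon O_l\to\R^n$ with $(Dh_l)^{-1}$ bounded, such that
\[
a_l=\int_{O_l}G\,(Dh_l)^{-1}e_1\dd\vartheta,\qquad l\le N,
\]
also form a basis. To do so, start with a radial expansion of $O_l$ onto $\R^n$ that is the identity on a slightly smaller ball and whose inverse derivative has norm at most $1$. For $l\le N$, compose it with an invertible linear map sending $o_l$ to the first basis vector $e_1$.

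Put $h_{l,\eps}=\operatorname{diag}(\eps^2,\eps,\dots,\eps)\,h_l$ for $l\le N$, and $h_{l,\eps}=\eps h_l$ for $l>N$. For $q\in O_l$, define
\[
W_j(z,q)=Dh_{l,\eps}(q)^{-1}F^l_j\bigl(z,h_{l,\eps}(q)\bigr),\qquad
\phi(q)=\frac{\phi^l(h_{l,\eps}(q))}{\vartheta(O_l)},
\]
and extend both maps by zero. They are smooth and compactly supported. By~\cite[Lemma~1]{GPS}, they define a system with the $K$ features $f(\mu)=\int\phi\dd\mu$.

\emph{Step 3: the limit $\eps\to0$.}
Each ball is invariant under the dynamics. The maps $h_{l,\eps}$ transform the equation into a system of populations $\nu_l$, which move with the velocities $\sum_ju_jF_j^l(z,\cdot)$, where $z=\sum_l\int\phi^l\dd\nu_l$. Only the initial data
\[
\nu_{l,\eps}=(h_{l,\eps})_\sharp(\vartheta|_{O_l})/\vartheta(O_l)
\]
depend on $\eps$, and they converge narrowly to $\delta_0$. Brackets commute with this change of variables. Hence $P(\widehat V)(0)$ vanishes outside the balls, and
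\[
P(\widehat V)(0)(q)=Dh_{l,\eps}(q)^{-1}\,Y^l_P\bigl(h_{l,\eps}(q);\nu_\eps\bigr),\qquad q\in O_l,
\]
where $Y_P^l$ is the $l$th component of the bracket for the system of populations.

By the chain rule and induction, $Y^l_P(r;\nu)$ is a fixed polynomial in quantities $\psi(z,r)$ and $\int\psi(z,\cdot)\dd\nu_{l'}$ with smooth compactly supported $\psi$. It is therefore bounded and jointly continuous. At $r=0$ and $\nu=(\delta_0,\dots,\delta_0)$, it equals the $l$th component of the bracket $P$ for~\eqref{eq:particles}. For $l\le N$, the first coordinate of this vector is $\lambda_l(P)$. Dominated convergence now gives
\[
\eps^2(Pg)(\vartheta)\longrightarrow\sum_{l=1}^N\lambda_l(P)\,a_l,\qquad P\in\ff_k.
\]
The limit map is onto $\R^N$, so the rank condition holds for small $\eps$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:order} gives $\kappa_K\ge\kappa_\infty\ge w_N$. If $K\ge N$, take the $z$-components of the $\Gamma_j$ as a source, with $\omega$ at rest. For $l\le N$, let $W_j^l$ be $e_1$ times the $z_l$-component of $\Gamma_j$. By~\eqref{eq:Gamma}, $\lambda_{W^l}(B_i)=\delta_{li}$ for $i\le N$, so $r_b(w_N)\ge N$. Proposition~\ref{prop:real} and Lemma~\ref{lem:order} prove~(a).

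For (b), the lemma and the three propositions give
\begin{equation}\label{eq:two}
n(k+1)^J\,\overline p(k)<N\ \Longrightarrow\ \kappa_K>k,\qquad\qquad
\underline p(k)>N\ \Longrightarrow\ \kappa_K\le k.
\end{equation}
These bounds, like the bound $w_N$, also hold for the least depth of the rank condition. They involve neither $\vartheta$ nor $g$. To prove uniformity, it is thus enough to consider sequences with $N\to\infty$ along which $K$ is constant or tends to infinity. Put $L=\log N$.

\paragraph{Constant $K$.}
For either choice of weights, the number $a(x)$ of variables of weight at most $x$ is asymptotic to $mn\,x^d/(d!\,w_1\cdots w_d)$. Summing over all monomials $M$, we get, as $t\downarrow0$,
\[
\log\sum_Me^{-t\operatorname{weight}(M)}=\int_0^\infty\frac{t\,a(x)}{e^{tx}-1}\dd x\sim At^{-d},\qquad
A=\frac{mn\,\zeta(d+1)}{w_1\cdots w_d}.
\]
The Tauberian theorem of Hardy and Ramanujan~\cite{HR,Koh} states that, under this relation, the logarithm of the number of terms of weight at most $k$ is asymptotic to $\min_{t>0}(tk+At^{-d})$. Hence
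\begin{equation}\label{eq:HR}
\log\overline p(k)\sim\log\underline p(k)\sim(d+1)A^{1/(d+1)}(k/d)^{d/(d+1)}.
\end{equation}
By~\eqref{eq:two},
\begin{equation}\label{eq:fixed}
\kappa_K\sim d\,A^{-1/d}\bigl(L/(d+1)\bigr)^{1+1/d}.
\end{equation}
Since $\tau\sim(w_1\cdots w_dL)^{-1/d}$ by~\eqref{eq:tau}, this is~\eqref{eq:main}.

\paragraph{Growing $K$: preparations.}
The prefactor in~\eqref{eq:main} now tends to $1$, so we must show that $\kappa_K\sim L/\tau$. Put
\[
\Pi(t)=\sum_\alpha e^{-t\,w\cdot\alpha}=\prod_{i\le d}(1-e^{-tw_i})^{-1},
\]
so that $\Pi(\tau)=L$. From $\Pi(t)\ge1/t$ and~\eqref{eq:Witt}, we get $1/L\le\tau\le\log m+o(1)$.

Fix $\delta>0$. By~\eqref{eq:Witt}, there is $c>0$ such that $de^{-tw_d}\ge d^c$ for all large $d$ and all $0<t\le\log m-\delta$. For such $t$,
\begin{equation}\label{eq:Pi}
\log\Pi(t)\ge d^c,\qquad
-t\,(\log\Pi)'(t)=\sum_{i\le d}\frac{tw_i}{e^{tw_i}-1}\ge\frac{d\,tw_d}{e^{tw_d}-1}\ge d^c\max(1,tw_d).
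\end{equation}
Integrating the second inequality, we find that
\begin{equation}\label{eq:steep}
\frac{\log\Pi(t)-\log\Pi(t')}{1+t'w_d}\longrightarrow\infty
\qquad\text{if }t'\le\log m-\delta\text{ and the ratio }t'/t>1\text{ is fixed}.
\end{equation}

\paragraph{Growing $K$: the lower bound.}
We may assume that $\tau$ converges. If the limit is $\log m$, then $\kappa_K\ge w_N\sim L/\tau$. Otherwise, take a small $\eps>0$ such that $t=(1+\eps)\tau$ stays below $\log m-\delta$ for some $\delta>0$. Put $k=\lfloor(1-\eps)L/t\rfloor$. The generating function of the monomials gives
\[
\log\overline p(k)\le tk+mn\sum_{l\ge1}\frac1l\sum_{|\alpha|>2w_d}e^{-lt(w\cdot\alpha-w_d)}.
\]
For $l=1$, the inner sum is at most $e^{tw_d}\Pi(t)$. For $l\ge2$, we use $w\cdot\alpha-w_d\ge w\cdot\alpha/2$ to bound it by $\Pi(lt/2)-1\le2\Pi(t)/l$. The last inequality holds because $\Pi(t)-1$ is a sum of nonempty products of the numbers $(e^{tw_i}-1)^{-1}$, and $e^{sx}-1\ge s(e^x-1)$ for $s\ge1$. Applying~\eqref{eq:steep} to the pair $\tau<t$, we obtain
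\[
\log\overline p(k)\le tk+3mn\,e^{tw_d}\,\Pi(t)\le(1-\eps)L+o(L).
\]
Next, \eqref{eq:Pi} gives $d^c\le\log L$. Hence $J\le mn(d+1)^{2w_d}=L^{o(1)}$, while $\log(k+1)=O(\log L)$. The first implication in~\eqref{eq:two} yields $\kappa_K>k$ for large $N$. Letting $\eps\to0$, we get $\kappa_K\ge(1-o(1))L/\tau$.

\paragraph{Growing $K$: the upper bound.}
If $d\ge\lfloor\sqrt L\rfloor$, then $\tau\to\log m$ by~\eqref{eq:Pi}. Since features can be left unused, we may assume that $d\le\sqrt L$.

Fix a small $\eps>0$, and put $t=(1-3\eps)\tau$ and $t'=(1-2\eps)\tau$. Apply~\eqref{eq:steep} to the pair $t'<(1-\eps)\tau$, and note that $\Pi((1-\eps)\tau)\ge L$. For every fixed $R$ and all large $N$, this gives
\begin{equation}\label{eq:large}
\Pi(t')\ge L\,e^{R(1+tw_d)}.
\end{equation}
Let $a_0(x)$ be the number of $\alpha$ with $w\cdot\alpha\le x$. Since $\Pi(t')=t'\int_0^\infty a_0(x)e^{-t'x}\dd x$, there is $x\ge0$ with
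\[
a_0(x)\ge\frac{t'-t}{t'}\,\Pi(t')\,e^{tx}\ge\eps\,\Pi(t')\,e^{tx}.
\]
Put $h=x+Cw_d+1/t$. By~\eqref{eq:large}, $a_0(x)\ge2Le^{th}$ for large $N$. Put also $l=\lceil L/(th)\rceil\le2L$. The number of monomials of degree $l$ in the variables $y_{1,1,\alpha}$ with $w\cdot\alpha\le x$ is at least
\[
\bigl(a_0(x)/l\bigr)^l\ge e^{thl}\ge N.
\]
Each has weight at most $lh\le L/t+h$. Counting the constant monomial as well, we deduce from~\eqref{eq:two} that $\kappa_K\le L/t+h$.

Finally, $e^{tx}\le a_0(x)\le(1+x)^d$. Together with $d\le\sqrt L$ and $1/t=O(L)$, this gives $tx=O(\sqrt L\log L)$. Thus $th=o(L)$ and $\kappa_K\le(1+o(1))L/t$. Letting $\eps\to0$ completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:main}}

The first formula in (a) is~\eqref{eq:fixed}. The first implication in~\eqref{eq:two} and the estimate~\eqref{eq:HR} for $\overline p$ also hold for $K=0$. They give the bound on $\kappa_0$.

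In (b), subsequences with bounded $K$ are covered by (a). Let $K\to\infty$, and fix $t\in(0,\log m)$. There are at most $m^l$ Hall elements of length $l$, so
\[
de^{-tw_d}\le\log\Pi(t)\le\frac1{1-e^{-t}}\sum_{l\le w_d}(me^{-t})^l.
\]
By~\eqref{eq:Witt}, $\log\log\Pi(t)\sim(1-t/\log m)\log K$. On the other hand, $\log\log\Pi(\tau)=\log\log\log N$. Since $\Pi$ is decreasing and $\tau\le\log m+o(1)$, it follows that $\tau\to(1-1/\gamma)\log m$ for $\gamma>1$, and $\tau\to0$ for $\gamma\le1$. It remains to note that $\kappa_K/\kappa_\infty\sim(\log m)/\tau$ by Theorem~\ref{thm:main}.\qed

\end{document}
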